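# Strong Information Processing for Multiclass Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing $k$ distributions through a noisy channel cannot increase their $f$-divergence. We determine how much it must decrease, for channels between finite sets. For two distributions, $n$ channels with Dobrushin coefficient at most $r\in(0,1)$ shrink every $f$-divergence by the factor $r^n$. For $k$ distributions we show that the best factor valid for all divergences is $r^n\min\{k-1,\,1+n(1-r)/r\}$, up to absolute constants. The price of many classes is therefore bounded independently of $k$, but it can grow linearly with $n$. The lower bound holds for the multiclass variational divergence. For divergences that come from quadratic losses the price stays bounded in $n$. When $r\le 1/2$ and $n\ge2$, the best factor valid for all of them and all $k$ is exactly $r^{n-1}/(1-r)$, and Matusita's divergence approaches it.

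**Keywords:** $f$-divergence, Bayes risk, multiclass losses, strong data processing, Dobrushin coefficient, Doeblin coefficient.

## 1. Introduction

Data often reach a learner only after several stages of noise, and one would like to know how much of the difference between the classes survives. For two classes this difference can be measured by an $f$-divergence. García-García and Williamson (2012) studied the corresponding measure for $k$ classes, the $f$-dissimilarity of Györfi and Nemetz (1978). They identified it with the statistical information of a multiclass decision problem and carried the standard binary properties over to it. The first of these is the information processing theorem (their Theorem 4): no channel increases the divergence.

For two distributions much more is known. A channel contracts every $f$-divergence by its Dobrushin coefficient, the largest total variation distance between two of its output distributions (Cohen et al., 1993). All non-affine operator convex $f$ share a coefficient which is at least as small (Choi et al., 1994). These bounds multiply along a cascade of channels. We ask: *if each channel contracts pairs of distributions, how far can the information processing theorem be strengthened for $k$ distributions?*

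For one channel the binary constant can be wrong by the factor $k-1$, so there may be no contraction at all. Two channels behave differently. Bounds $r_1,r_2$ on their Dobrushin coefficients force a contraction, uniform over all $k$ and all divergences, if and only if $r_1+r_2<1$. For $n$ channels with coefficient at most $r$, Theorem 5 shows that the best constant is of order

$$r^n\min\Big\{k-1,\ 1+\frac{n(1-r)}{r}\Big\}.$$

For quadratic losses the factor $n$ disappears. Theorem 8 gives the exact constant over all $k$ whenever the bounds on the first two channels sum to at most one. All sample spaces in this paper are finite, and no bound depends on their sizes.

The closest earlier work concerns Doeblin's condition, which asks that all output distributions have a common component. It yields strong data processing inequalities (Raginsky, 2016). Makur and Singh (2024) developed the Doeblin coefficient as a multi-way analogue of total variation, and Lee et al. (2026) gave nonlinear refinements. This coefficient can, however, be trivial for every channel in a cascade.

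The gap between pairwise and joint overlap was studied by Roberts and Rosenthal (2001). For a reversible Markov chain, pairwise overlap $1-r$ gives joint overlap $(1-r)^2$ in two steps; see Levin and Peres (2017). For general chains, Wang et al. (2023) showed that the mixing time and the Doeblin minorisation time agree up to absolute constants. That comparison gives geometric decay independently of $k$, but loses a constant factor in the exponent. We obtain the correct exponent and the sharp order of the prefactor, and we allow the channels to differ.

After fixing definitions (§2) we treat a single channel (§3), cascades with arbitrary losses (§4) and cascades with quadratic losses (§5). We then compare the four example divergences of García-García and Williamson (§6) and conclude (§7). Appendix A contains the remaining proofs.

The main idea is that a binary experiment is forgotten after one regeneration of the observation, whereas a multiclass experiment can require two. The first regeneration can leave a record of one class that did *not* generate the data. This record is almost invisible to each pair of classes, but a multiclass loss can use it.

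Vectors are bold, $\mathbf 1=(1,\dots,1)'$ and $[k]=\{1,\dots,k\}$. We write $[\![\cdot]\!]$ for an indicator and $a_+=\max\{a,0\}$. Total variation distance is half the $\ell_1$ distance.

## 2. Experiments and Channels

An *experiment* $\mathbf P=(P_1,\dots,P_k)$ consists of $k\ge2$ distributions on a finite set. Put $\mathbf p(x)=(P_1(x),\dots,P_k(x))'$. A *channel* $M$ acts by $(MP)(y)=\sum_xM(y|x)P(x)$, and $M\mathbf P=(MP_1,\dots,MP_k)$. We call $M(\cdot|x)$ a *row* of $M$ and write $\mathbb E_x$ for expectation under it. In $M_n\cdots M_1$ the channel $M_1$ acts first.

Let $\phi\colon\mathbb R_+^k\to(-\infty,\infty]$ be convex and positively homogeneous, with $\phi(\mathbf 0)=\phi(\mathbf 1)=0$. The multidistribution $f$-divergence is

$$\mathbb I_\phi(\mathbf P)=\sum_x\phi(\mathbf p(x)).$$

This is the usual expectation of a convex function of the likelihood ratios, written in homogeneous form. Since $\phi$ is subadditive, $\mathbb I_\phi\ge0$. The *contraction coefficient* $\kappa_\phi(M)$ is the least $\kappa\ge0$ such that

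$$\mathbb I_\phi(M\mathbf P)\le\kappa\,\mathbb I_\phi(\mathbf P)\qquad\text{whenever }\mathbb I_\phi(\mathbf P)<\infty.$$

For a prior $\boldsymbol\pi$ and a loss $\ell$ that is bounded below, let $\underline L(\mathbf v)=\inf_a\sum_i\pi_iv_i\ell(i,a)$. The *statistical information* is the reduction in Bayes risk,

$$\Delta\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)=\underline L(\mathbf 1)-\sum_x\underline L(\mathbf p(x)).$$

It equals $\mathbb I_\phi(\mathbf P)$ for $\phi(\mathbf v)=v_k\underline L(\mathbf 1)-\underline L(\mathbf v)$. The 0-1 loss with a uniform prior gives the *variational divergence*

$$\mathbb I_V(\mathbf P)=\frac1k\Big(\sum_x\max_iP_i(x)-1\Big).$$

A loss is *quadratic* if its actions form a finite-dimensional real affine space and each $\ell(i,\cdot)$ is a nonnegative polynomial of degree at most two. A divergence is *quadratic* if it is a pointwise limit of statistical informations of quadratic losses.

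We need two examples. For a probability vector $\boldsymbol\lambda$, the harmonic mean is

$$H_{\boldsymbol\lambda}(\mathbf v)=\Big(\sum_i\frac{\lambda_i}{v_i}\Big)^{-1}=\min\Big\{\sum_i\lambda_iw_i^2v_i:\ \sum_i\lambda_iw_i=1\Big\}.\tag{1}$$

The sums run over the support of $\boldsymbol\lambda$, and the value is $0$ if $\mathbf v$ vanishes at a point of that support. By (1), the *harmonic divergence* $1-\sum_xH_{\boldsymbol\lambda}(\mathbf p(x))$ is quadratic.

The second example is *Matusita's divergence*

$$\mathbb I_{\rm Mat}(\mathbf P)=1-\sum_x\Big(\prod_iP_i(x)\Big)^{1/k}.$$

Szegő's theorem (Grenander and Szegő, 1958) concerns an integrable $W\ge0$ on the unit circle with normalised arc length. It states that the infimum of $\int|g|^2W$ over complex polynomials with $g(0)=1$ is $\exp\int\log W$, where $e^{-\infty}=0$. Split the circle into $k$ equal arcs $A_i$, take the uniform prior, and put $\ell(i,g)=k\int_{A_i}|g|^2$ for such polynomials of degree at most $d$. As $d\to\infty$, $\underline L(\mathbf v)$ tends to $(\prod_iv_i)^{1/k}$. Hence $\mathbb I_{\rm Mat}$ is quadratic.

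For $2\le k\le\infty$ define

$$\tau_k(M)=\max_{1\le|S|\le k}\Big(1-\sum_y\min_{x\in S}M(y|x)\Big),\qquad
\eta_k(M)=\sup_{|\operatorname{supp}\boldsymbol\lambda|\le k}\Big(1-\sum_yH_{\boldsymbol\lambda}\big(M(y|\cdot)\big)\Big),$$

where $S$ is a set of inputs and $\boldsymbol\lambda$ is a distribution on the inputs. A harmonic mean is at least the minimum, so $\eta_k\le\tau_k$. The number $\tau:=\tau_2$ is the Dobrushin coefficient, and $1-\tau_\infty$ is the Doeblin coefficient. The number $\eta:=\eta_2$ is the contraction coefficient of both the KL and the $\chi^2$ divergence (Choi et al., 1994; Ordentlich and Polyanskiy, 2022).

Two channels recur below. The *erasure channel* $R_\theta$ retains its input with probability $\theta$ and otherwise outputs a new symbol. It multiplies every divergence by exactly $\theta$, and $\tau(R_\theta M)=\theta\tau(M)$. The *exclusion channel* $C_k$ sends $x\in[k]$ to a uniform element of $[k]\setminus\{x\}$. It has $\tau(C_k)=1/(k-1)$.

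Our examples use distributions with zeros. Since $\mathbb I_V$ and $\mathbb I_{\rm Mat}$ are continuous, their contraction coefficients do not change if experiments are required to have full support.

## 3. Contraction by a Single Channel

### 3.1. Exact coefficients

Fix a channel $M$ and a level $h\in(0,1)$. Let $g$ be a real function of the output. Call a number $c$ *admissible* for $(g,x)$ if there is a number $t_x$ with

$$ht_x+(1-h)c=\mathbb E_xg,\qquad ht_x^2+(1-h)c^2\le\mathbb E_xg^2.\tag{2}$$

Eliminating $t_x$ shows that (2) is equivalent to

$$(c-\mathbb E_xg)^2\le\frac h{1-h}\operatorname{Var}_xg.\tag{3}$$

In particular the admissible numbers form a closed interval.

**Lemma 1** *Let $S$ be a set of at most $k$ inputs and suppose $\eta_k(M)\le h$. There is a distribution $q$ on the outputs such that $\mathbb E_qg$ is admissible for $(g,x)$, for every $g$ and every $x\in S$.*

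The first half of the next theorem combines Doeblin's splitting with the decomposition of an experiment into experiments with at most $k$ outcomes (Torgersen, 1970). Ordentlich and Polyanskiy (2022) proved the corresponding reduction for $k=2$.

**Theorem 2** *Over all divergences of $k$ distributions, the maximum of $\kappa_\phi(M)$ is $\tau_k(M)$, and $\mathbb I_V$ attains it. Over the quadratic divergences of $k$ distributions, the supremum is $\eta_k(M)$.*

**Proof** We first reduce the upper bounds to small supports. Discard the points with $\mathbf p(x)=\mathbf 0$. The set $\{\mathbf a\ge0:\sum_xa_x\mathbf p(x)=\mathbf 1\}$ is a polytope whose vertices have at most $k$ nonzero entries. Write the all-ones vector as a convex combination $\sum_j\gamma_j\mathbf a^j$ of vertices. The vectors $a_x^j\mathbf p(x)$ define an experiment $\mathbf P^j$, and

$$\mathbb I_\phi(\mathbf P)=\sum_j\gamma_j\mathbb I_\phi(\mathbf P^j),\qquad
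\mathbb I_\phi(M\mathbf P)\le\sum_j\gamma_j\mathbb I_\phi(M\mathbf P^j).$$

We may therefore assume that $\mathbf P$ is supported on a set $S$ with $|S|\le k$.

*Arbitrary divergences.* Put $b(y)=\min_{x\in S}M(y|x)$. The output vector at $y$ is

$$b(y)\mathbf 1+\sum_{x\in S}\big(M(y|x)-b(y)\big)\mathbf p(x).$$

Subadditivity gives $\mathbb I_\phi(M\mathbf P)\le\big(1-\sum_yb(y)\big)\mathbb I_\phi(\mathbf P)\le\tau_k(M)\mathbb I_\phi(\mathbf P)$.

For equality, suppose $\tau_k(M)>0$ and let $S$ attain it, so that $m=|S|\ge2$. Let the $P_i$ run through the $m$ uniform distributions on the sets $S\setminus\{x\}$, with repetitions if $m<k$. Then

$$k\,\mathbb I_V(\mathbf P)=\frac1{m-1},\qquad
k\,\mathbb I_V(M\mathbf P)=\frac{m-\sum_yb(y)}{m-1}-1=\frac{\tau_k(M)}{m-1}.$$

*Quadratic divergences.* For the upper bound we may assume $\eta_k(M)<1$. Fix $h\in(\eta_k(M),1)$ and take $q$ from Lemma 1. Let $\ell$ be a quadratic loss on $\mathbb R^d$ and let $g$ be any decision rule for $M\mathbf P$. Put $c=\mathbb E_qg$ and define $t_x\in\mathbb R^d$ by the equality in (2).

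Each $\ell(i,\cdot)$ is an affine function plus a sum of squares of linear forms. Applying Lemma 1 to each of these forms composed with $g$ gives

$$h\,\ell(i,t_x)+(1-h)\,\ell(i,c)\le\mathbb E_x\ell(i,g)\qquad(x\in S).$$

Multiply by $\pi_iP_i(x)$ and sum over $i$ and $x$. The risk of $g$ is then at least $h\sum_x\underline L(\mathbf p(x))+(1-h)\underline L(\mathbf 1)$. Hence $\Delta\underline{\mathbb L}(\boldsymbol\pi,M\mathbf P)\le h\,\Delta\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)$. Let $h\downarrow\eta_k(M)$ and pass to pointwise limits.

Conversely, let $\boldsymbol\lambda$ have support $\{x_1,\dots,x_m\}$ with $2\le m\le k$, and let $P_i$ be the point mass at $x_i$ for $i\le m$. The harmonic divergence of these $m$ classes is $1$ before the channel and $1-\sum_yH_{\boldsymbol\lambda}(M(y|\cdot))$ after it. ∎

It follows that $\tau_k$ and $\eta_k$ are submultiplicative under composition.

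### 3.2. Comparison with the binary coefficients

**Proposition 3** *Every channel satisfies $\tau_k\le(k-1)\tau$ and $\eta_k\le(k-1)\eta$. Both are equalities for $C_k$.*

The failure of the binary constant is not peculiar to the 0-1 loss. Among losses with finitely many actions, only those assembled from two-action problems keep it.

**Theorem 4** *Let $\ell$ be a real-valued loss with finitely many actions. The inequality*

$$\Delta\underline{\mathbb L}(\boldsymbol\pi,M\mathbf P)\le\tau(M)\,\Delta\underline{\mathbb L}(\boldsymbol\pi,\mathbf P)$$

*holds for all $\boldsymbol\pi$, $\mathbf P$ and $M$ if and only if the point-wise Bayes risk $\mathbf v\mapsto\min_a\sum_iv_i\ell(i,a)$ is, on $\mathbb R_+^k$, a finite sum of point-wise Bayes risks of two-action losses.*

The proof passes through Hlawka's inequality. The theorem is an analogue, on the positive orthant, of the characterisation of zonotopes by that inequality (Witsenhausen, 1978).

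## 4. Contraction Along a Cascade

Multiplying the bounds of Proposition 3 gives $((k-1)r)^n$. Applying it once to the whole cascade gives $(k-1)r^n$. Neither bound is useful when $k$ is large. We now find the true order.

Let $\Gamma(k,n,r)$ be the supremum of $\kappa_\phi(M_n\cdots M_1)$ over all divergences of $k$ distributions and all channels with $\tau(M_j)\le r$. Put

$$\beta_n(r)=r^n+n(1-r)r^{n-1}.$$

This is the probability of at most one success in $n$ independent trials with success probability $1-r$.

**Theorem 5** *For all $k\ge2$, $n\ge1$ and $r\in(0,1)$,*

$$\boxed{\ \tfrac16\min\{(k-1)r^n,\ \beta_n(r)\}\ \le\ \Gamma(k,n,r)\ \le\ \min\{(k-1)r^n,\ e\beta_n(r)\}.\ }$$

*Moreover,*

$$\beta_n(r)\le\sup_k\Gamma(k,n,r)\le nr^{n-1}.$$

*The lower bounds hold for the variational divergence with $M_1=\dots=M_n$.*

The two sides of the second display differ by a factor of at most $1/(1-r)$, so they agree asymptotically as $r\to0$.

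### 4.1. The upper bounds

**Lemma 6** *For composable channels $G$ and $M$,*

$$\tau_\infty(MG)\le\tau(G)+\tau(M)\,\tau_\infty(G).\tag{4}$$

*Consequently*

$$\tau_\infty(M_n\cdots M_1)\le\sum_{i=1}^n\prod_{j\ne i}\tau(M_j).\tag{5}$$

**Proof** Let $q$ be a fixed row of $M$. For each input $z$ of $M$, the measure $\min\{M(\cdot|z),q\}$ has mass at least $1-\tau(M)$. Scale it down to a measure $B(\cdot|z)$ of mass exactly $1-\tau(M)$. Then $M=A+B$, where $A\ge0$ has rows of mass $\tau(M)$ and $0\le B(y|z)\le q(y)$.

Fix an input $x_0$ of $G$ and put $b(z)=\min_xG(z|x)$. For every $x$ and $y$,

$$(AG)(y|x)\ge\sum_zA(y|z)b(z),\qquad
(BG)(y|x)\ge(BG)(y|x_0)-\tau(G)q(y).$$

The second inequality holds because $B(y|\cdot)$ takes values in $[0,q(y)]$, and the rows of $G$ are within total variation distance $\tau(G)$. Neither right-hand side depends on $x$. Adding them and summing over $y$ gives

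$$1-\tau_\infty(MG)\ge\tau(M)\big(1-\tau_\infty(G)\big)+1-\tau(M)-\tau(G),$$

which is (4). Inequality (5) follows by induction, starting from $\tau_\infty(M_1)\le1$ and using the submultiplicativity of $\tau$. ∎

**Proof of the upper bounds in Theorem 5** By Theorem 2 it suffices to bound $\tau_k(M_n\cdots M_1)$. Proposition 3 gives $(k-1)r^n$. Since $\tau_k\le\tau_\infty$, inequality (5) gives $nr^{n-1}$.

For the remaining bound put $u=(1-r)/r$, so that $1/r=1+u$ and $\beta_n(r)=r^n(1+nu)$. Let $m=\lceil1/u\rceil$. Group the channels into $\lfloor n/m\rfloor$ consecutive blocks of length $m$ and at most one shorter block. Applying (5) to the blocks gives

$$\tau_\infty(M_n\cdots M_1)\le r^n\Big(\frac nm(1+u)^m+(1+u)^{m-1}\Big).$$

Since $(m-1)u<1$, the last term in the bracket is at most $e$. The derivative of $v\mapsto(1+v)^m/v$ has the sign of $(m-1)v-1$, so this function decreases on $[1/m,u]$. Therefore $(1+u)^m\le mu(1+1/m)^m\le emu$. The bracket is at most $e(nu+1)$. ∎

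### 4.2. The lower bounds

We use a Markov chain whose state consists of a label and an age. The chain either keeps its label and grows older, or resets its age and draws a label that is slightly biased *against* the current one. Recording the age puts resets at different times on different outputs, so that their contributions add.

**Proof of the lower bounds in Theorem 5** With $u=(1-r)/r$ as before, set

$$s=\min\Big\{\frac u{k-1},\frac1{2n}\Big\},\qquad\alpha=r(1-s),\qquad\delta=rs.$$

Then $\alpha\ge\delta$ and $(k-1)\delta\le1-r\le1-\alpha$. Define $M$ on $[k]\times\{0,\dots,n\}$ by

$$(x,a)\longmapsto
\begin{cases}
(x,\min\{a+1,n\})&\text{with probability }\alpha,\\[4pt]
(y,0)&\text{with probability }\dfrac{1-\alpha}k-\delta\Big([\![y=x]\!]-\dfrac1k\Big),\quad y\in[k].
\end{cases}$$

These probabilities are nonnegative and sum to one. Two rows differ in total variation by at most $\alpha$ on the positive ages and at most $\delta$ on age zero. Thus $\tau(M)\le\alpha+\delta=r$.

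Run the chain for $n$ steps from each of the $k$ states $(x,n)$. The label is itself a Markov chain, and after $j$ steps it equals $y$ with probability

$$\frac1k+(\alpha-\delta)^j\Big([\![y=x]\!]-\frac1k\Big).$$

For $1\le i\le n$, the final age is $n-i$ exactly when the last reset occurs at step $i$. Hence

$$M^n\big((y,n-i)\,\big|\,(x,n)\big)=\alpha^{n-i}\Big[\frac{1-\alpha}k-\delta(\alpha-\delta)^{i-1}\Big([\![y=x]\!]-\frac1k\Big)\Big],$$

with $0^0=1$. The minimum over $x$ is attained at $x=y$. For the outputs $(y,n)$ the minimum is zero. Summing the minima over all outputs gives

$$\sum_{i=1}^n\alpha^{n-i}\big[1-\alpha-(k-1)\delta(\alpha-\delta)^{i-1}\big]
=1-\alpha^n-(k-1)\big(\alpha^n-(\alpha-\delta)^n\big).$$

Writing $z=(1-s)^n$, we obtain

$$\tau_k(M^n)\ge r^n\Big[z+(k-1)\big(z-(1-2s)^n\big)\Big].\tag{6}$$

Since $ns\le1/2$, we have $z\ge1/2$ and $1-z\ge ns/(1+ns)\ge2ns/3$. Also $(1-2s)^n\le z^2$. The bracket in (6) is therefore at least

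$$\frac12+\frac{(k-1)ns}3=\frac12+\min\Big\{\frac{nu}3,\frac{k-1}6\Big\}\ge\frac16\min\{1+nu,\ k-1\}.$$

For large $k$ we have $s=u/(k-1)$, and the bracket tends to $1+nu$ as $k\to\infty$. By Theorem 2, $\tau_k(M^n)$ is the contraction coefficient of $\mathbb I_V$. This proves both lower bounds. ∎

## 5. Cascades and Quadratic Losses

The factor $n$ arose by adding contributions from all $n$ possible reset times. Quadratic losses cannot accumulate them. We prove this under the weaker assumption that the channels contract KL divergence.

**Lemma 7** *If $\eta(M)\le r$ with $r\in(0,1)$, then every channel $G$ that can follow $M$ satisfies*

$$\eta_\infty(GM)\le\frac{\eta(G)}{1-r}.$$

**Proof** Let $g$ be a real function on the outputs of $M$, and use the level $h=r$. By Lemma 1 with $k=2$, the intervals of admissible numbers for $(g,x)$ intersect pairwise as $x$ varies. They therefore have a common point $c$. Choose the numbers $t_x$ as in (2).

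Let $\boldsymbol\lambda$ be a distribution on the inputs of $M$, let $\mu=M\boldsymbol\lambda$, and let $\mathbf w$ satisfy $\sum_x\lambda_xw_x=1$. By Jensen's inequality, the Cauchy–Schwarz inequality and (2),

$$\begin{aligned}
(\mathbb E_\mu g)^2
&=\Big(\sum_x\lambda_x\big(rt_x+(1-r)w_xc\big)\Big)^2\\
&\le\sum_x\lambda_x\big(rt_x+(1-r)w_xc\big)^2\\
&\le\sum_x\lambda_x\big(r+(1-r)w_x^2\big)\big(rt_x^2+(1-r)c^2\big)\\
&\le r\,\mathbb E_\mu g^2+(1-r)\sum_x\lambda_xw_x^2\,\mathbb E_xg^2.
\end{aligned}$$

Take $g(z)=\sqrt{G(y|z)}$, so that $\mathbb E_xg^2=(GM)(y|x)$. Minimise over $\mathbf w$ using (1), and then sum over $y$:

$$\sum_{z,z'}\mu(z)\mu(z')\sum_y\sqrt{G(y|z)G(y|z')}\ \le\ r+(1-r)\sum_yH_{\boldsymbol\lambda}\big((GM)(y|\cdot)\big).$$

A geometric mean is at least the harmonic mean, so the left side is at least $1-\eta(G)$. Rearrange and take the supremum over $\boldsymbol\lambda$. ∎

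**Theorem 8** *Let $n\ge2$ and $r_1,\dots,r_n\in(0,1)$. If $\eta(M_j)\le r_j$ for all $j$, then every quadratic divergence of any number of distributions satisfies*

$$\boxed{\ \kappa_\phi(M_n\cdots M_1)\le\frac{r_2\cdots r_n}{1-r_1}.\ }$$

*If $r_1+r_2\le1$, the right side is the supremum, over $k$ and the channels, of the coefficient of Matusita's divergence. This remains true under the stronger constraints $\tau(M_j)\le r_j$.*

**Proof** The inequality follows from Theorem 2 and Lemma 7, with $M=M_1$ and $G=M_n\cdots M_2$.

For sharpness fix $\varepsilon\in(0,r_1)$ and put $p=1-r_1+\varepsilon$. Let $(\xi_{xz})$ be a $k\times k$ matrix of independent Bernoulli variables with mean $p$. Define

$$M_1(\cdot|x)\ \text{uniform on }\{z:\xi_{xz}=1\},\qquad
N(\cdot|z)\ \text{uniform on }\{y:\xi_{yz}=0\}.$$

By Hoeffding's inequality and a union bound, we can choose the matrices so that, uniformly as $k\to\infty$:

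- the sets defining $M_1$ have size $(p+o(1))k$ and pairwise intersections of size $(p^2+o(1))k$;
- the sets defining $N$ have size $(1-p+o(1))k$ and pairwise intersections of size $((1-p)^2+o(1))k$.

The uniform distributions on sets $A$ and $B$ are at total variation distance $1-|A\cap B|/\max\{|A|,|B|\}$. Hence $\tau(M_1)\to1-p<r_1$ and $\tau(N)\to p$.

Put $\theta=r_2/(1-r_1+2\varepsilon)$, which is less than one. Let $M_2=R_\theta N$ and $M_j=R_{r_j}$ for $j\ge3$. For large $k$, all the constraints $\tau(M_j)\le r_j$ hold.

Let $P_i$ be the point mass at $i\in[k]$, so that $\mathbb I_{\rm Mat}(\mathbf P)=1$. A path from $y$ through $z$ back to $y$ would require both $\xi_{yz}=1$ and $\xi_{yz}=0$. Thus $(NM_1)(y|y)=0$ for every $y$, and $\mathbb I_{\rm Mat}(NM_1\mathbf P)=1$. The erasure channels reduce this value to exactly $\theta r_3\cdots r_n$. Let $\varepsilon\to0$. ∎

**Corollary 9 (Two channels)** *Let $r_1,r_2\in(0,1)$. The supremum of $\kappa_\phi(M_2M_1)$ over all $k$, all divergences and all channels with $\tau(M_j)\le r_j$ is less than one if and only if $r_1+r_2<1$.*

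**Proof** By Theorem 2 and (5), the supremum is at most $r_1+r_2$. If $r_1+r_2\ge1$, apply Theorem 8 with the bounds $r_1$ and $1-r_1$. ∎

**Corollary 10 (A fixed number of classes)** *Let $k\ge2$, $n\ge1$ and $r\in(0,1)$. The supremum of $\kappa_\phi(M_n\cdots M_1)$ over quadratic divergences of $k$ distributions and channels with $\eta(M_j)\le r$ lies between $1$ and $4$ times $\min\{(k-1)r^n,\,r^{n-1}\}$.*

**Proof** Theorem 2 and Proposition 3 give the upper bound $(k-1)r^n$. Let $j$ be the least positive integer with $r^j\le1/2$, so that $r^{j-1}>1/2$. If $j\ge n$, the trivial bound $1$ is at most $2r^{n-1}$. Otherwise apply Lemma 7 with $M=M_j\cdots M_1$ to get $r^{n-j}/(1-r^j)\le4r^{n-1}$.

For the lower bound put $\theta=\min\{1,(k-1)r\}$, $M_1=R_\theta C_k$ and $M_j=R_r$ for $j\ge2$. This cascade takes Matusita's divergence of $k$ distinct point masses from $1$ to $\theta r^{n-1}$. ∎

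## 6. Examples

García-García and Williamson (2012, Table 2) list four multidistribution divergences. We have met two of them. With $\bar P=\frac1k\sum_iP_i$, the Jensen–Shannon divergence and the triangular discrimination are

$$\frac1k\sum_i\mathrm{KL}(P_i,\bar P)\qquad\text{and}\qquad\frac1{2k^2}\sum_i\chi^2(P_i,\bar P).$$

Each summand contracts by $\eta(M)\le\tau(M)$, so these two divergences keep the binary bound $r^n$. Erasure channels attain it.

Table 1 compares all four under one hypothesis. Their worst cases coincide for two classes and split into three types when the number of classes is unrestricted.

| Divergence | $k=2$ | Supremum over $k$ |
|---|---|---|
| Triangular | $r^n$ | $r^n$ |
| Jensen–Shannon | $r^n$ | $r^n$ |
| Matusita | $r^n$ | $r^{n-1}/(1-r)$ |
| Variational | $r^n$ | between $r^n+n(1-r)r^{n-1}$ and $nr^{n-1}$ |

Table 1: Worst-case contraction coefficients for $n\ge2$ channels, each with Dobrushin coefficient at most $r\le1/2$.

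## 7. Conclusions

For finite channels that contract pairs of distributions, the multiclass information processing theorem can be strengthened to geometric decay at the binary rate, uniformly in the number of classes. The binary constant itself cannot be kept. With unrestricted $k$, arbitrary losses require a prefactor that grows linearly with the length of the cascade. For quadratic losses the cost is that of one channel, up to an absolute factor.

We have not determined the exact value of $\Gamma(k,n,r)$, or the exact constant in Theorem 8 when $n\ge3$ and $r_1+r_2>1$. It would also be useful to know which classes of losses lead to growth strictly between bounded and linear.

## Appendix A. Proofs

**Proof of Lemma 1** Let $Y_0$ be the set of outputs $y$ with $M(y|x)>0$ for all $x\in S$. For $\mathbf a\in[0,1]^{Y_0}$ and $x\in S$ put

$$F_x(\mathbf a)=1-2\sum_{y\in Y_0}a_y+\sum_{y\in Y_0}\frac{a_y^2}{M(y|x)}.$$

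For a distribution $\boldsymbol\lambda$ on $S$, minimising in each coordinate gives

$$\min_{\mathbf a}\sum_x\lambda_xF_x(\mathbf a)=1-\sum_{y\in Y_0}H_{\boldsymbol\lambda}\big(M(y|\cdot)\big).$$

If $\boldsymbol\lambda$ has support $S$, the harmonic means vanish outside $Y_0$, so this value is at most $h$. By continuity it is at most $h$ for every $\boldsymbol\lambda$ on $S$. The minimax theorem gives an $\mathbf a$ with $F_x(\mathbf a)\le h$ for all $x\in S$.

Since $h<1$, the mass $s=\sum_ya_y$ is positive. The distribution $q=\mathbf a/s$ satisfies

$$\sum_{y\in Y_0}\frac{q(y)^2}{M(y|x)}\le\frac2s-\frac{1-h}{s^2}\le\frac1{1-h}.$$

Thus $\chi^2(q,M(\cdot|x))\le h/(1-h)$. The Cauchy–Schwarz inequality now gives (3) with $c=\mathbb E_qg$. ∎

**Proof of Proposition 3** Let $2\le m\le k$. The first bound follows by summing

$$v_1-\min_iv_i\le\sum_{j=2}^m(v_1-v_j)_+$$

over $y$, with $v_i=M(y|x_i)$.

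For the second, let $\boldsymbol\lambda$ have $m$ positive entries and put $D_{\boldsymbol\lambda}(\mathbf v)=\boldsymbol\lambda'\mathbf v-H_{\boldsymbol\lambda}(\mathbf v)$. For positive $\mathbf v$,

$$D_{\boldsymbol\lambda}(\mathbf v)=H_{\boldsymbol\lambda}(\mathbf v)\sum_{i<j}\lambda_i\lambda_j\frac{(v_i-v_j)^2}{v_iv_j}.$$

Let $\boldsymbol\lambda^{ij}$ be $\boldsymbol\lambda$ conditioned on $\{i,j\}$. Then $H_{\boldsymbol\lambda}\le H_{\boldsymbol\lambda^{ij}}/(\lambda_i+\lambda_j)$. Using the same identity for each $\boldsymbol\lambda^{ij}$ gives

$$D_{\boldsymbol\lambda}(\mathbf v)\le\sum_{i<j}(\lambda_i+\lambda_j)D_{\boldsymbol\lambda^{ij}}(\mathbf v).$$

This extends to $\mathbf v\ge0$ by continuity. Sum over $y$ and use $\sum_{i<j}(\lambda_i+\lambda_j)=m-1$.

Finally, each output of $C_k$ is impossible under one input. Hence $\eta_k(C_k)=\tau_k(C_k)=1=(k-1)\tau(C_k)$. Since $\eta\le\tau$, both bounds are equalities. ∎

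**Proof of Theorem 4** Put $\psi(\mathbf v)=-\min_a\sum_iv_i\ell(i,a)$, a maximum of finitely many linear forms. The stated condition says that, on $\mathbb R_+^k$, $\psi$ is a linear function plus a finite sum of terms $|\mathbf w'\mathbf v|$.

*Sufficiency.* Linear terms carry no information, so consider one term $|\mathbf w'\mathbf v|$. Let $\sigma=\sum_iw_i\pi_iP_i$ have positive and negative parts of masses $a$ and $b$. By symmetry assume $a\ge b$. The information is $\|\sigma\|_1-(a-b)=2b$. We can write $\sigma=(a-b)Q+b(Q-Q')$ for distributions $Q,Q'$. Then $\|M\sigma\|_1-(a-b)\le2b\,\tau(M)$, as required.

*Necessity.* Up to a common scale, any three positive vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3$ are the prior-weighted likelihood vectors of a three-outcome experiment. Let $\mathbf v$ be their sum. The assumed inequality for $C_3$, which has $\tau(C_3)=1/2$, is Hlawka's inequality

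$$\sum_{j=1}^3\psi(\mathbf v-\mathbf v_j)\le\psi(\mathbf v)+\sum_{j=1}^3\psi(\mathbf v_j).$$

Fix $\mathbf v$ in the open orthant and let $d_{\mathbf v}$ be the directional derivative of $\psi$ there. Substitute $\mathbf v_j=\mathbf v/3+\varepsilon\mathbf u_j$, where $\sum_j\mathbf u_j=\mathbf 0$ and $\varepsilon>0$ is small. This gives

$$\sum_jd_{\mathbf v}(-\mathbf u_j)\le\sum_jd_{\mathbf v}(\mathbf u_j).$$

Changing all signs shows that equality holds. The odd part of $d_{\mathbf v}$ is therefore additive and continuous, and hence linear. Since $\psi$ is piecewise linear, $\mathbf u\mapsto\psi(\mathbf v+\mathbf u)$ is an even function plus a linear function near $\mathbf 0$.

Consider the finitely many hyperplanes that meet the open orthant and on which two distinct forms defining $\psi$ agree. For one such hyperplane $T$, with unit normal $\boldsymbol\nu_T$, define

$$J_T(\mathbf v)=d_{\mathbf v}(\boldsymbol\nu_T)+d_{\mathbf v}(-\boldsymbol\nu_T)\ge0.$$

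Call a point of $T$ in the open orthant *generic* if it lies on none of the other hyperplanes. At generic points, $J_T$ is the jump of the normal derivative across $T$, and it is locally constant along $T$.

The segment between two generic points of $T$ contains only finitely many non-generic points. At each such point $\mathbf v$, the local evenness gives $J_T(\mathbf v+\mathbf u)=J_T(\mathbf v-\mathbf u)$ for small $\mathbf u$ along the segment. So $J_T$ has one value $c_T$ at all generic points of $T$.

The continuous piecewise linear function

$$\psi(\mathbf v)-\frac12\sum_Tc_T|\boldsymbol\nu_T'\mathbf v|$$

now has the same gradient on any two adjacent cells of the open orthant. It is therefore linear there, and by continuity on all of $\mathbb R_+^k$. ∎
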